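# The Price of Negative Curvature in Online Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online optimization with gradient feedback when some losses have negative curvature. Bartlett, Hazan and Rakhlin observed that, in the Euclidean norm, regret is logarithmic whenever the running average of the revealed curvatures stays above a positive constant. We show that for deterministic players this holds in no other norm. Consider the unit ball of a finite-dimensional normed space, with bounded gradients and curvatures. In the worst case, a unit of negative curvature costs exactly $\gamma$ units of earlier positive curvature, where $\gamma=\sup \mathbb E\|\xi-\mathbb E\xi\|^2/\mathbb E\|\xi\|^2\in[1,4]$. A linearly growing surplus at this rate gives $O(\log T)$ regret. At any smaller rate, every deterministic player can be forced into linear regret, on quadratic losses for which full information gives $O(\log T)$. We also characterize the deterministic minimax regret of every signed curvature sequence, and extend the linear lower bound to randomized players in direct sums of logarithmic dimension. Finally, we show that among smooth divergences only Bregman divergences have exchange rate one.

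## 1 Introduction

Online optimization is a game of $T$ rounds. In round $t$, a player selects a point $x_t$ in a convex set $K\subset\mathbb R^n$ and is charged $f_t(x_t)$, where the loss $f_t$ is picked by an adversary. The player is judged by its *regret*,

$$\mathcal R_T=\sum_{t=1}^T f_t(x_t)-\inf_{u\in K}\sum_{t=1}^T f_t(u).$$

Gradient descent has regret $O(\sqrt T)$ on convex losses [1] and $O(\log T)$ on strongly convex ones [2]. The Adaptive Online Gradient Descent (AOGD) algorithm of Bartlett, Hazan and Rakhlin [3] interpolates between these rates according to the observed curvatures $H_t$.

Those authors also point out that their logarithmic bound tolerates negative $H_t$. Some losses may be concave, provided the running averages of the $H_t$ are bounded below by a positive constant. Thus positive curvature cancels negative curvature one for one. Their analysis covers curvature measured by the Euclidean norm or by a Bregman divergence. Does the same cancellation occur when curvature is measured by another norm?

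With full information it does, because the player can follow the leader of the strongly convex cumulative loss. We show that with gradient feedback it does not, and we find the correct exchange rate for every norm.

The reason is that a gradient player learns about curvature only around the point it has played. Curvature found at an old point must be moved to the current point before it can cancel anything. This move is free in a Euclidean space. In general, its cost is the factor by which centering a random vector can increase its second moment.

We now fix the setting. Let $K$ be the unit ball of a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. After playing $x_t$, the player is told $f_t(x_t)$, a gradient $\nabla_t$ with $\|\nabla_t\|_*\le G$, and a number $H_t\in[-1,1]$ such that

$$f_t(u)\ge f_t(x_t)+\nabla_t^\top(u-x_t)+H_tD(u,x_t)\quad\text{for all }u\in K,\qquad D(u,x):=\tfrac12\|u-x\|^2. \tag{1}$$

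As in [3], this is required only at the point played. We say that $f_t$ has *global curvature* $H_t$ if such an inequality holds at every point of $K$. Write $H_{1:t}=\sum_{s\le t}H_s$ and $H^\pm=\max(\pm H,0)$, and let

$$P_t=\sum_{s\le t}H_s^+,\qquad N_t=\sum_{s\le t}H_s^-,\qquad \Delta_\theta=\max_{0\le t\le T}(\theta N_t-P_t).$$

So $\Delta_\theta\ge0$ is the largest deficit when negative curvature is charged at rate $\theta$. The *centering constant* of the norm is

$$\gamma=\sup_\xi\frac{\mathbb E\|\xi-\mathbb E\xi\|^2}{\mathbb E\|\xi\|^2},$$

where $\xi$ ranges over finitely valued random vectors with $\mathbb E\|\xi\|^2>0$. By John's theorem, we may choose coordinates in which the Euclidean norm $|\cdot|$ satisfies $|x|\le\|x\|\le\sqrt n\,|x|$.

Our algorithm runs AOGD on corrected gradients. The correction vectors $y(a,b)$ are defined in Lemma 2.2.

---
**Algorithm 1** Gradient Descent with Curvature Transfer

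1. Input: $\theta\ge\gamma$. Set $\beta=1-\gamma/\theta$ and $x_0=0$. Account $0$ has unlimited balance.
2. **for** $t=1$ to $T$ **do**
3. &emsp;Play the point $x_t$ proposed by AOGD, and receive $\nabla_t$ and $H_t$.
4. &emsp;Open account $t$ with balance $H_t^+/\theta$.
5. &emsp;Withdraw amounts $w_{s,t}\ge0$, totalling $H_t^-$, from the accounts $s<t$. Use account $0$ only when all others are empty.
6. &emsp;Set $g_t=\nabla_t+\sum_{s<t}w_{s,t}\,y(x_s,x_t)$.
7. &emsp;Give AOGD the loss $x\mapsto g_t^\top x+\frac12\beta H_t^+|x-x_t|^2$.
8. **end for**
---

**Theorem 1.1.** *For every $\theta\ge\gamma$, Algorithm 1 satisfies*

$$\mathcal R_T\le\frac{\Delta_\theta}2+\inf_{\lambda>0}\left(9\lambda+\sum_{t=1}^T\frac{6n(G+16)^2}{\beta P_t+\lambda}\right).$$

In particular, the condition $P_t-\gamma N_t\ge ct$, for a constant $c>0$, permits logarithmic regret (Corollary 3.1). The constant $\gamma$ cannot be reduced.

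**Theorem 1.2.** *Fix a norm, $G\ge2$, and $1\le\theta<\gamma$. There are $c,L>0$ such that, for every even $T$, some sequence $H_1,\dots,H_T$ has both of the following properties.*

1. *$P_t-\theta N_t\ge ct$ for all $t\le T$.*
2. *Every deterministic player, even one who knows this sequence, has $\mathcal R_T\ge cT$ on some quadratic losses that are $L$-Lipschitz on $K$ and have global curvatures $H_t$.*

*On the same losses, following the leader with full information gives regret $O(\log T)$.*

We will see that $\gamma=1$ only for Euclidean norms, so the observation of [3] characterizes these norms. On the other hand, $\gamma\le4$ always holds, whereas applying [3] through a comparison with the Euclidean norm can require a rate as large as $n$. For $\ell_1^n$ and $\ell_\infty^n$, the constant $\gamma$ tends to $4$.

Section 4 characterizes the minimax regret of every signed sequence in every norm, within a factor of $16$ when $G\ge4$. Section 5 treats randomized players, and Section 6 replaces the squared norm by a general divergence.

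The closest earlier lower bounds concern nonnegative curvature. Abernethy et al. [4] solved the Euclidean linear and strongly convex games. Sridharan and Tewari [5] related convex and uniformly convex games to martingale geometry. Recently, Charikar, Pabbaraju and Tewari [6] obtained the rates of [3] for nonconvex losses in terms of cumulative $\ell_1$ curvature, using an oracle that minimizes the perturbed cumulative loss. They proved matching one-dimensional lower bounds for nondecreasing cumulative curvature. Theorem 1.2 shows that no deterministic gradient method attains such rates on the $\ell_1$ ball in three or more dimensions, even when every $H_t$ is revealed.

## 2 Preliminary results

For $z\neq0$, let $J(z)$ be a vector with $\|J(z)\|_*=1$ and $J(z)^\top z=\|z\|$. Let $J(0)=0$.

**Lemma 2.1.** *Every norm has $1\le\gamma\le4$. The norms $\ell_1^n$ and $\ell_\infty^n$ have $\gamma\ge4(1-1/n)^2$. The $\ell_2$-sum of any finite number of copies of a norm has the same $\gamma$ as that norm.*

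*Proof.* A centered $\xi$ gives $\gamma\ge1$. The triangle and Jensen inequalities give $\gamma\le4$. Let $I$ be a uniformly random coordinate, and take $\xi=e_I$ in $\ell_1^n$ and $\xi=\mathbf 1-2e_I$ in $\ell_\infty^n$. In both cases $\|\xi\|=1$ and $\|\xi-\mathbb E\xi\|=2-2/n$. In an $\ell_2$-sum, both second moments add over the copies. $\square$

The next lemma moves curvature from $a$ to $b$. It converts an inequality in expectation into a pointwise inequality with a linear term, in the spirit of Burkholder's method [7].

**Lemma 2.2.** *For all $a,b\in\mathbb R^n$ there is a vector $y=y(a,b)$ with $\|y\|_*\le8\|a-b\|$ such that*

$$D(u,b)\le\gamma D(u,a)+y^\top(b-u)\qquad\text{for all }u\in\mathbb R^n. \tag{2}$$

*Proof.* If $a=b$, take $y=0$. Otherwise, put $\phi(u)=\gamma D(u,a)-D(u,b)$, and let

$$\psi(x)=\inf\{\mathbb E\phi(\xi):\ \xi\text{ finitely valued},\ \mathbb E\xi=x\}.$$

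The function $\psi$ is convex, and $\psi\le\phi$. The definition of $\gamma$, applied to $\xi-a$, gives $\psi(b)\ge0$. Since $2\psi(b)\le\psi(x)+\psi(2b-x)$, the function $\psi$ is finite everywhere. Let $y$ be a subgradient of $\psi$ at $b$. Then $\phi(u)\ge\psi(u)\ge y^\top(u-b)$, which is (2).

Let $r=\|a-b\|$. Whenever $\|u-b\|=r$, we have $y^\top(u-b)\le\phi(u)\le2\gamma r^2\le8r^2$. Hence $\|y\|_*\le8r$. $\square$

Geometric characterizations of inner products like the following one are classical; see [8]. Lemma 2.2 yields a short proof.

**Lemma 2.3.** *We have $\gamma=1$ if and only if the norm comes from an inner product.*

*Proof.* For an inner product, $\mathbb E\|\xi-\mathbb E\xi\|^2=\mathbb E\|\xi\|^2-\|\mathbb E\xi\|^2$.

Conversely, let $\gamma=1$, write $\phi=\frac12\|\cdot\|^2$, fix $v$, and set $y=y(-v,0)$. Applying (2) at $u$ and at $-u-v$ gives

$$0\le\phi(u+v)-\phi(u)-y^\top u\le y^\top v.$$

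Replace $u$ by $u/s$, multiply by $s$, and let $s\downarrow0$. This shows that the derivative of $\phi$ at $u$ in direction $v$ is $y^\top u$. Integrating along $v$ gives

$$\phi(u+v)-\phi(u)=y^\top u+\tfrac12y^\top v.$$

The case $u=0$ identifies the last term as $\phi(v)$. Adding the identities for $u$ and $-u$ gives the parallelogram law. $\square$

For comparison, we record the standard full-information bound.

**Lemma 2.4.** *Suppose the $f_t$ are $L$-Lipschitz, have global curvatures $H_t$, and satisfy $H_{1:t}>0$ for all $t$. If $x_{t+1}$ minimizes $F_t=\sum_{s\le t}f_s$ on $K$, then $\mathcal R_T\le\sum_t2L^2/H_{1:t}$.*

*Proof.* The regret equals $\sum_t\big(F_t(x_t)-F_t(x_{t+1})\big)$. Let $r=\|x_t-x_{t+1}\|$. Since $F_t$ is $H_{1:t}$-strongly convex and $x_t$ minimizes $F_{t-1}$,

$$\tfrac12H_{1:t}r^2\le F_t(x_t)-F_t(x_{t+1})\le f_t(x_t)-f_t(x_{t+1})\le Lr.$$

Thus $r\le2L/H_{1:t}$, and the bound follows. $\square$

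## 3 Transferring curvature

We use Theorem 1.1 of [3] in the following form. Suppose $K$ is centered at the origin and lies in the Euclidean unit ball. Suppose the losses have Euclidean curvatures $h_t\ge0$, and their gradients at the played points have Euclidean norm at most $\Gamma$. Then, for every nonnegative sequence $\lambda_t$, the regret of AOGD is at most

$$3\lambda_{1:T}+3\sum_{t=1}^T\frac{(\Gamma+\lambda_t)^2}{h_{1:t}+\lambda_{1:t}}.$$

Taking $\lambda_1=\lambda>0$ and all other $\lambda_t=0$ bounds this by

$$9\lambda+\sum_{t=1}^T\frac{6\Gamma^2}{h_{1:t}+\lambda}. \tag{3}$$

*Proof (of Theorem 1.1).* Fix $u\in K$. Since $\sum_{s<t}w_{s,t}=H_t^-$, inequalities (1) and (2) give

$$f_t(x_t)-f_t(u)\le g_t^\top(x_t-u)-H_t^+D(u,x_t)+\gamma\sum_{s<t}w_{s,t}D(u,x_s).$$

The total withdrawn from an account $s\ge1$ is at most $H_s^+/\theta$. If account $0$ is used, let $\tau$ be the last round in which this happens. All other accounts are empty after that round, so the total withdrawn from account $0$ is $N_\tau-P_\tau/\theta\le\Delta_\theta/\theta$.

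Sum over $t$, and use $D(u,x_0)\le\frac12$, $\gamma\le\theta$, and $D(u,x_t)\ge\frac12|u-x_t|^2$. This yields

$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le\frac{\Delta_\theta}2+\sum_{t=1}^T\Big(g_t^\top(x_t-u)-\tfrac12\beta H_t^+|u-x_t|^2\Big).$$

The last sum is the regret of AOGD against $u$ on the losses of line 7. Lemma 2.2 gives $\|g_t\|_*\le G+16$, and therefore $|g_t|\le\sqrt n\,(G+16)$. Apply (3) with $h_t=\beta H_t^+$. $\square$

We make no claim about computing $y(a,b)$ efficiently at the optimal constant. With $4$ in place of $\gamma$, however, the explicit choice $y(a,b)=2\|b-a\|J(b-a)$ works for every norm. Indeed, $D(u,b)\le2D(u,a)+2D(b,a)$, and convexity gives $2D(b,a)\le2D(u,a)+y^\top(b-u)$.

Theorem 1.1 yields the range of rates of [3] for signed sequences. The implicit constants below do not depend on $T$.

**Corollary 3.1.** *If $P_t-\gamma N_t\ge ct$ for all $t$, where $c>0$, then Algorithm 1 with $\theta=\gamma+c$ has regret $O(\log T)$.*

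*Proof.* Since $N_t\le t$, we have $\Delta_\theta=0$. Also $\beta>0$ and $P_t\ge ct$. Take $\lambda=1$. $\square$

**Corollary 3.2.** *For every $\theta\ge\gamma$, Algorithm 1 satisfies $\mathcal R_T\le\frac12\Delta_\theta+15(G+16)\sqrt{nT}$. If $\theta>\gamma$ and $P_t-\theta N_t\ge ct^{1-\alpha}$ for all $t$, where $c>0$ and $0<\alpha\le\frac12$, then $\mathcal R_T=O(T^\alpha)$.*

*Proof.* For the first claim, discard $\beta P_t$ and optimize $\lambda$. For the second, note that $\Delta_\theta=0$ and take $\lambda=1$. $\square$

## 4 Minimax regret

Let $V(H)$ be the minimax regret under (1) of a deterministic player who knows $H=(H_1,\dots,H_T)$ in advance. The loss $f_t(x)=g_t^\top(x-x_t)+H_tD(x,x_t)$ satisfies (1) with equality. Hence

$$V(H)=\inf_{x_1}\sup_{g_1}\cdots\inf_{x_T}\sup_{g_T}\ \sup_{u}\ \sum_{t=1}^T\Big(g_t^\top(x_t-u)-H_tD(u,x_t)\Big), \tag{4}$$

where $x_t,u\in K$ and $\|g_t\|_*\le G$. We call the sum the *payoff*. Define

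$$M_G(H)=\sup\ \mathbb E\sum_{t=1}^T\Big(G\|m_{t+1}-m_t\|-H_tD(m_{T+1},m_t)\Big),$$

where the supremum is over $K$-valued martingales $m_1,\dots,m_{T+1}$ on finite probability spaces.

For convex games, stochastic descriptions of the value follow from the minimax theorem [9]. Our game is not convex. We use a fixed point instead, a device familiar from deterministic calibration and defensive forecasting [10, 11].

**Theorem 4.1.** *For every norm, every $H\in[-1,1]^T$, and every $G\ge2$,*

$$M_{(G-2)/2}(H)\le V(H)\le M_G(H).$$

*In particular, $M_G(H)/16\le V(H)\le M_G(H)$ when $G\ge4$.*

*Proof.* Note that $D$ is $2$-Lipschitz in its second argument on $K\times K$.

*Lower bound.* Fix a player and a martingale with filtration $(\mathcal F_t)$. Put $u=m_{T+1}$, $d_t=m_{t+1}-m_t$, and $G'=(G-2)/2$. In round $t$, report the value $0$ and the gradient

$$g_t=2J(x_t-m_t)-G'\big(J(d_t)-\mathbb E[J(d_t)\mid\mathcal F_t]\big).$$

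Then $\|g_t\|_*\le G$. By induction, $x_t$ is $\mathcal F_t$-measurable and $g_t$ is $\mathcal F_{t+1}$-measurable. Therefore

$$\mathbb E\,g_t^\top(x_t-u)=\mathbb E\,g_t^\top(x_t-m_t-d_t)=2\,\mathbb E\|x_t-m_t\|+G'\,\mathbb E\|d_t\|.$$

Also, $-H_tD(u,x_t)\ge-H_tD(u,m_t)-2\|x_t-m_t\|$. Adding these relations shows that the expected payoff is at least this martingale's objective in $M_{G'}(H)$. Some outcome has at least that payoff.

*Upper bound.* Let $v<V(H)$. By (4), the adversary has maps $g_t(x_1,\dots,x_t)$ and $u(x_1,\dots,x_T)$ that give payoff greater than $v$ against every sequence of plays.

Fix $\eta>0$. Choose a finite set $Z\subset K$ and a continuous partition of unity $(p_z)_{z\in Z}$ on $K$ such that $p_z(x)=0$ whenever $\|x-z\|>\eta$. We assign a point of $K$ to each string of at most $T$ elements of $Z$, by backward induction. Set $m(z_1,\dots,z_T)=u(z_1,\dots,z_T)$. Let $m(z_1,\dots,z_{t-1})$ be a fixed point of

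$$x\mapsto\sum_{z\in Z}p_z(x)\,m(z_1,\dots,z_{t-1},z).$$

This is a continuous map of $K$ into itself, so Brouwer's theorem supplies one.

Now draw the plays at random. Set $m_t=m(z_1,\dots,z_{t-1})$, and choose $z_t=z$ with probability $p_z(m_t)$. The fixed point equations say that $(m_t)$ is a martingale. It ends at $u$ and satisfies $\|z_t-m_t\|\le\eta$. Since $g_t$ depends only on $z_1,\dots,z_t$,

$$\mathbb E\,g_t^\top(z_t-u)=\mathbb E\,g_t^\top(z_t-m_{t+1})\le G\,\mathbb E\|m_{t+1}-m_t\|+G\eta.$$

Moreover, $|D(u,z_t)-D(u,m_t)|\le2\eta$. Taking the expected payoff gives $v\le M_G(H)+(G+2)\eta T$. Let $\eta\downarrow0$ and $v\uparrow V(H)$.

For the last claim, multiplying a martingale by $s\in[0,1]$ shows that $M_{sG}\ge s^2M_G$. When $G\ge4$, we have $(G-2)/2\ge G/4$. $\square$

The losses used in (4) need not have global curvature $H_t$. The next lemma replaces them by losses that do, without changing anything the player sees.

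**Lemma 4.1.** *Fix $x_1,g_1,\dots,x_T,g_T,u$ as in (4), and $0<\varepsilon\le1$. There are quadratic losses with global curvatures $H_t$, Lipschitz constant at most $G+20n/\varepsilon$ on $K$, and $f_t(x_t)=0$, $\nabla f_t(x_t)=g_t$, whose regret is at least the payoff minus $2\varepsilon T$.*

*Proof.* Fix $t$, and let $w=u-x_t$. Put $\ell(z)=J(w)^\top z$ and $\pi z=z-\ell(z)w/\|w\|$, with $\pi z=z$ if $w=0$. Define $f_t(x)=g_t^\top(x-x_t)+\frac12H_tQ(x-x_t)$, where

$$Q(z)=\begin{cases}\ell(z)^2,&H_t<0,\\[2pt](1+\varepsilon)\ell(z)^2+(1+1/\varepsilon)\,n\,|\pi z|^2,&H_t\ge0.\end{cases}$$

In the first case, $Q\le\|\cdot\|^2$ and $Q(w)=\|w\|^2$. In the second, the inequality $\|z\|\le|\ell(z)|+\sqrt n\,|\pi z|$ gives $Q\ge\|\cdot\|^2$, while $Q(w)=(1+\varepsilon)\|w\|^2$. So in both cases $f_t$ has global curvature $H_t$, and

$$f_t(u)\le g_t^\top(u-x_t)+H_tD(u,x_t)+2\varepsilon.$$

Finally, $|\pi z|\le2\|z\|$ implies $0\le Q(z)\le(10n/\varepsilon)\|z\|^2$. The Cauchy–Schwarz inequality for $Q$, together with $\|x-x_t\|\le2$, gives the Lipschitz bound. $\square$

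*Proof (of Theorem 1.2).* Since $\theta<\gamma$, there is a finitely valued $\xi$ such that $A=\mathbb E\|\xi\|^2$ and $B=\mathbb E\|\xi-\mathbb E\xi\|^2$ satisfy $B>\theta A$. Rescale $\xi$ to lie in $K$. Choose $\rho$ with $A/B<\rho<1/\theta$, and set

$$H_t=1\quad(t\le T/2),\qquad H_t=-\rho\quad(t>T/2). \tag{5}$$

Then $P_t-\theta N_t\ge(1-\theta\rho)t/2$ for all $t$.

Let $\sigma$ be a uniform sign independent of $\xi$. Consider the martingale with $m_t=0$ for $t\le T/2$, with $m_t=\sigma\,\mathbb E\xi$ for $T/2<t\le T$, and with $m_{T+1}=\sigma\xi$. Its objective in $M_0(H)$ is $(\rho B-A)T/4$. The proof of Theorem 4.1 produces, against any deterministic player, a run with at least this payoff.

Apply Lemma 4.1 to that run with $\varepsilon=(\rho B-A)/16$. The feedback is unchanged, so the player makes the same plays and has regret at least $(\rho B-A)T/8$. Since $H_{1:t}\ge P_t-\theta N_t$, Lemma 2.4 gives the claim about full information. $\square$

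For example, in $\ell_1^3$ let $\xi$ be a random basis vector and let $\rho=2/3$. Then $H_{1:t}\ge t/6$ for all $t$, yet the regret is at least $5T/216$.

We now evaluate Theorem 4.1 in two geometries. In the Euclidean ball, a bound of the form given in [3] is tight for all signed sequences.

**Corollary 4.1.** *For the Euclidean norm with $n\ge2$ and $G\ge4$, the value $V(H)$ is within a factor of $16$ of*

$$M_G(H)=\frac12\inf_\lambda\left(\lambda+\sum_{t=1}^T\frac{G^2}{H_{1:t}+\lambda}\right),$$

*where the infimum is over those $\lambda\ge0$ that make all denominators positive.*

*Proof.* Put $a_t=(\mathbb E|m_{t+1}-m_t|^2)^{1/2}$. Orthogonality of increments gives $\sum_ta_t^2\le1$ and bounds the objective by $\sum_t(Ga_t-\frac12H_{1:t}a_t^2)$. For any such $a_t$, equality is attained by starting at $0$ and taking symmetric steps of length $a_t$ orthogonal to $m_t$.

Adding $\frac\lambda2(1-\sum_ta_t^2)$ and maximizing over each $a_t$ gives the upper bound. For equality, take $a_t=G/(H_{1:t}+\lambda)$ with the least admissible $\lambda$ for which $\sum_ta_t^2\le1$. Then either $\lambda=0$ or $\sum_ta_t^2=1$. $\square$

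In the cube, the rate $4$ governs every sequence with few sign changes, and Algorithm 1 attains the exact leading term.

**Corollary 4.2.** *Consider $\ell_\infty^n$ with $G\ge2$. Suppose the negative terms of $H$ form at most $k$ runs of consecutive rounds, and $r=\lfloor n/k\rfloor\ge2$. Then*

$$\frac{\Delta_4}2-\frac{4T}r\le V(H)\le\frac{\Delta_4}2+15(G+16)\sqrt{nT}.$$

*Thus $V(H)=\frac12\Delta_4+o(T)$ when $G$ is fixed, $k=o(n)$, and $n=o(T)$.*

*Proof.* The upper bound is Corollary 3.2 with $\theta=4$.

For the lower bound, let $\tau$ attain $\Delta_4$. Give each negative run of $H_1,\dots,H_\tau$ its own block of $r$ coordinates, with an independent uniform sign $\sigma$ and an independent uniform coordinate $I$. In that block, let the martingale equal $0$ before the run, $\sigma(1-2/r)\mathbf 1$ during it, and $\sigma(\mathbf 1-2e_I)$ afterwards.

With $u=m_{T+1}$, we have $m_t=u$ for $t>\tau$. For $t\le\tau$, the distance $\|u-m_t\|$ is at most $1$ if $H_t\ge0$, and at least $2-2/r$ if $H_t<0$. Therefore

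$$V(H)\ge M_0(H)\ge2(1-1/r)^2N_\tau-\tfrac12P_\tau\ge\tfrac12\Delta_4-4T/r.\qquad\square$$

## 5 Randomized players

In a fixed dimension, randomization rules out linear regret. On bounded Lipschitz losses chosen in advance, the bandit algorithm Exp3 has expected regret $O(\sqrt{TS\log S})$ against a set of $S$ points [12]. Running it on an $\eta$-net of size at most $(3/\eta)^n$, with $\eta\to0$ slowly, gives regret $o(T)$ whenever $n=o(\log T)$. We do not determine the best randomized rate in that regime.

Once the dimension is of order $\log T$, the threshold $\gamma$ applies to randomized players as well. A *$q$-query player* commits to $x_t$ and then obtains the value and a subgradient of $f_t$ at up to $q$ adaptively chosen points of $K$, including $x_t$. It cannot query $f_t$ in later rounds.

**Theorem 5.1.** *Fix a norm on $\mathbb R^n$ and $1\le\theta<\gamma$. There are $c,C,L>0$ with the following property. Let $T$ be even, $q\ge1$, and $k\ge C\log(qT)$. Let $K$ be the unit ball of the $\ell_2$-sum of $k$ copies of the norm. There is a distribution over $L$-Lipschitz losses, drawn before play and having the global curvatures (5), on which every randomized $q$-query player has expected regret at least $cT$.*

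By Lemma 2.1, this space has the same centering constant $\gamma$. The proof hides a random direction from the queries, as is customary in oracle lower bounds [13]. An extra step is needed because the direction of negative curvature has a component that the player can predict. We mask that component with a linear function.

*Proof.* Take $\xi,A,B,\rho$ from the proof of Theorem 1.2. Put

$$b=\mathbb E\xi,\qquad\delta=(\rho B-A)/32,\qquad\Lambda=(1+1/\delta)n.$$

The norm on the sum still satisfies $|x|\le\|x\|\le\sqrt n\,|x|$. Draw independent copies $\xi_1,\dots,\xi_k$ of $\xi$ and independent uniform signs $\sigma_1,\dots,\sigma_k$. Define, block by block,

$$u=\frac{(\sigma_i\xi_i)_i}{\sqrt k},\qquad m=\frac{(\sigma_ib)_i}{\sqrt k},\qquad v=\frac{\big(\sigma_i\|\xi_i-b\|J(\xi_i-b)\big)_i}{\sqrt k},\qquad\bar v=\mathbb E[v\mid\sigma].$$

Then $u,m\in K$. With $R=\|u-m\|\le2$, we have $\|v\|_*=R$ and $v^\top(u-m)=R^2$. Also $\mathbb E\|u\|^2=A$ and $\mathbb ER^2=B$.

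The loss is $f^+$ in the first half of the game and $\rho f^-$ in the second, where

$$f^+(x)=\min_{0\le s\le1}\Big\{\frac\Lambda2|x-su|^2+\frac{1+\delta}2s^2\|u\|^2+\delta s\Big\},$$

$$f^-(x)=\max\Big\{-\frac{\big(v^\top(x-m)-2\delta\big)_+^2}{2R^2},\ \ \frac4\delta\,\bar v^\top(x-m)-4\Big\}.$$

The first branch of $f^-$ is taken to be $0$ if $R=0$. We report the gradient of an active branch, choosing the first in case of a tie.

*Curvature.* The objective defining $f^+$ is quadratic in $(x,s)$. Its Hessian form in a direction $(z,e)$ is

$$\Lambda|z-eu|^2+(1+\delta)\|eu\|^2\ge\|z\|^2.$$

Expand the objective around $(x,s)$, where $s$ is optimal for $x$. The linear term in $s$ is nonnegative in feasible directions. Hence $f^+$ has global curvature $1$, with subgradient $\Lambda(x-su)$ of dual norm at most $2\Lambda$.

The first branch of $f^-$ has global curvature $-1$, because $|v^\top z|\le R\|z\|$. The second is affine. Their maximum therefore has global curvature $-1$. The two branches have Lipschitz constants at most $2$ and $8/\delta$ on $K$. Note also that $f^+\ge0$ and $f^-\ge-2$ on $K$.

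*The comparator.* Taking $s=1$ gives $\mathbb Ef^+(u)\le A/2+3\delta/2$. Bounding the two branches separately gives

$$f^-(u)\le-\frac{R^2}2+2\delta+\frac4\delta\,|\bar v^\top(u-m)|.$$

Here $\bar v^\top(u-m)$ is an average of $k$ independent centered variables bounded by $4$. Its expected absolute value is at most $4/\sqrt k$. So $\mathbb Ef^-(u)\le-B/2+3\delta$ once $C$ is large enough.

*The player.* If $\Lambda u^\top x<\delta$, then $s=0$ is optimal, and $f^+$ agrees near $x$ with

$$\tilde f^+(x)=\tfrac\Lambda2|x|^2.$$

If $(v-\bar v)^\top(x-m)<\delta$, then $f^-$ agrees near $x$ with

$$\tilde f^-(x)=\max\big\{0,\ \tfrac4\delta\,\bar v^\top(x-m)-4\big\}.$$

Indeed, under this condition the first branch of $f^-$ vanishes where $\bar v^\top(x-m)\le\delta$. Elsewhere the second branch is positive and so is the larger one.

Run the player on the substitute losses $\tilde f^+$ and $\rho\tilde f^-$. Its queries in the first half are independent of all the $\sigma_i$ and $\xi_i$. Given $\sigma$, its queries in the second half are independent of the $\xi_i$. For fixed $x\in K$, Hoeffding's inequality over the blocks gives

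$$\Pr\big(\Lambda u^\top x\ge\delta\big)\le e^{-k\delta^2/(2\Lambda^2)},\qquad\Pr\big((v-\bar v)^\top(x-m)\ge\delta\mid\sigma\big)\le e^{-k\delta^2/32}.$$

For large enough $C$, a union bound shows that, with probability at least $1-\delta$, every query in this run satisfies the relevant condition. On that event, the real run with the same random seed is identical, and the player's loss is nonnegative. In any case its total loss is at least $-T$. Consequently,

$$\mathbb E\mathcal R_T\ge-\delta T-\frac T2\Big(\frac A2+\frac{3\delta}2\Big)+\frac{\rho T}2\Big(\frac B2-3\delta\Big)\ge\frac{(\rho B-A)T}4-4\delta T=\frac{(\rho B-A)T}8.\qquad\square$$

## 6 Generalization to different divergences

To go beyond Euclidean geometry, [3] measures curvature by a Bregman divergence $h(u)-h(x)-\nabla h(x)^\top(u-x)$. We show that, among smooth divergences, one-for-one cancellation forces this choice.

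Let $K$ be any compact convex set with nonempty interior. Let $D$ be continuously differentiable on a neighborhood of $K\times K$, nonnegative on $K\times K$, and zero on its diagonal. Scale $D$ to be $2$-Lipschitz in its second argument. Use this $D$ in (1), still at the played point only, and in the definitions of $V$ and $M_G$.

The inequalities $M_{(G-2)/2}\le V\le M_G$ remain valid, since their proof used only compactness and convexity of $K$ and this Lipschitz bound. Let $\gamma(D)\ge1$ be the least constant such that

$$\mathbb ED(\xi,\mathbb E\xi)\le\gamma(D)\,\mathbb ED(\xi,a) \tag{6}$$

for all $a\in K$ and all finitely valued $\xi$ in $K$. If no constant works, let $\gamma(D)=\infty$.

**Theorem 6.1.** *Let $D$ be as above, $G\ge2$, and $1\le\theta<\infty$.*

1. *If $\theta\ge\gamma(D)$, then $V(H)=O(\sqrt T)$ uniformly over the sequences with $P_t\ge\theta N_t$ for all $t$.*
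2. *If $\theta<\gamma(D)$, there is $c>0$ such that, for every even $T$, some sequence with $P_t-\theta N_t\ge ct$ for all $t$ has $V(H)\ge cT$.*
3. *We have $\gamma(D)=1$ if and only if $D$ is a Bregman divergence.*

Part 3 is essentially the known characterization of losses minimized by the mean [14, 15]. We include a proof under our hypotheses.

*Proof.* *Part 1.* Fix a martingale, and put $r_t=\mathbb ED(m_{T+1},m_t)$. Applying (6) conditionally on $\mathcal F_t$ gives $r_t\le\theta r_s$ for $s<t$. Form the withdrawals $w_{s,t}$ of Algorithm 1. Account $0$ is never used, so

$$\sum_tH_t^-r_t=\sum_{s<t}w_{s,t}r_t\le\theta\sum_{s<t}w_{s,t}r_s\le\sum_sH_s^+r_s.$$

Thus the curvature terms contribute at most $0$ to $M_G(H)$. Orthogonality of increments and boundedness of $K$ give $\sum_t\mathbb E\|m_{t+1}-m_t\|=O(\sqrt T)$.

*Part 2.* Choose $a$ and $\xi$, with mean $b$, such that $A=\mathbb ED(\xi,a)$ and $B=\mathbb ED(\xi,b)$ satisfy $B>\theta A$. By continuity, we may take $a$ in the interior of $K$. Use the sequence (5) with $A/B<\rho<1/\theta$.

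Let the martingale stay at $a$ for the first half. With probability $p$, it then stays at $b$ for the second half and ends at $\xi$. Otherwise it moves to $a'=a-\frac p{1-p}(b-a)$ and remains there. For small $p$ we have $a'\in K$, and

$$V(H)\ge M_0(H)\ge\frac T2\big(p(\rho B-A)-D(a',a)\big).$$

The differentiable function $D(\cdot,a)$ has an interior minimum of $0$ at $a$, so $D(a',a)=o(p)$. Fix $p$ small enough that the bracket is positive.

*Part 3.* A Bregman divergence satisfies $\mathbb ED(\xi,a)=\mathbb ED(\xi,\mathbb E\xi)+D(\mathbb E\xi,a)$, so $\gamma(D)=1$.

Conversely, suppose $\gamma(D)=1$. Let $\mu,\nu$ be finitely supported distributions on $K$ with the same mean $z$, and put

$$\kappa(a)=\mathbb E_\mu D(\cdot,a)-\mathbb E_\nu D(\cdot,a).$$

Fix an interior point of $K$ and a sufficiently small $\varepsilon>0$. For all $a,b$ near that point, $a'=(a-\varepsilon z)/(1-\varepsilon)$ and $b'=(b-\varepsilon z)/(1-\varepsilon)$ lie in $K$.

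Let $\phi=D(\cdot,a)-D(\cdot,b)$. The mixture giving weight $\varepsilon$ to $\mu$ and the rest to $b'$ has mean $b$. The corresponding mixture of $\nu$ and $a'$ has mean $a$. Hence (6) gives

$$\varepsilon\,\mathbb E_\mu\phi+(1-\varepsilon)\phi(b')\ \ge\ 0\ \ge\ \varepsilon\,\mathbb E_\nu\phi+(1-\varepsilon)\phi(a').$$

It follows that $\varepsilon(\kappa(a)-\kappa(b))\ge(1-\varepsilon)(\phi(a')-\phi(b'))$. The right side is $o(\|a-b\|)$, because $\nabla\phi\to0$ uniformly as $a-b\to0$. Exchanging $\mu$ and $\nu$ gives $|\kappa(a)-\kappa(b)|=o(\|a-b\|)$. So $\kappa$ is constant on the interior of $K$, and by continuity on $K$.

Taking $\nu$ to be the point mass at $z$ shows that $D(\cdot,a)-D(\cdot,b)$ is affine for all $a,b\in K$. Fix $b$, and set $h=D(\cdot,b)$. For each $a$, the function $h-D(\cdot,a)$ is affine, lies below $h$, and touches it at $a$. Therefore $h$ is convex, and for interior $a$ this affine function is its tangent. So $D$ is the Bregman divergence of $h$ for interior $a$, and by continuity for all $a\in K$. $\square$

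Taking $\theta=1$, we conclude that for every such $D$ that is not a Bregman divergence, the condition $H_{1:t}\ge ct$ with a sufficiently small $c>0$ does not guarantee sublinear regret for deterministic players.
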